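# SHARP RESTRICTED ISOMETRY THRESHOLDS FOR NONCONVEX RECOVERY FROM CORRUPTED MEASUREMENTS: SMALLER $p$ IS NOT ALWAYS BETTER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sparse signal $x$ and a sparse corruption $f$ can be estimated from $y=Ax+\Omega f$ by minimizing $\|x\|_p^p+\lambda\|f\|_p^p$, $0<p\le1$. We ask which $p$ needs the weakest restricted isometry assumption when the sparsities $K_1$ and $K_2$ of $x$ and $f$ are counted separately. Over arbitrary real matrices $[A\ \Omega]$, we find the recovery threshold for every $p$, every $\lambda$ and every order exceeding the sparsities. It is sharp in the limit of large sparsities and extends to any number of blocks. At order $(2K_1,2K_2)$ and with the best $\lambda$, it rises from $1/2$ as $p\to0$ to $3/5$ at $p=2/3$, and then falls to $1/\sqrt3$ at $p=1$. At order $((a+1)K_1,(a+1)K_2)$, again with the best $\lambda$, decreasing $p$ always helps if and only if $a\ge2$. For this $\lambda$ the thresholds remain sharp for scalar multiples of $[A\ I]$, although another $\lambda$ may do better in that subclass.

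***Index Terms***— Compressed sensing with corruptions, Nonconvex optimization, Restricted isometry, Sparsity in levels

## 1. INTRODUCTION

In compressed sensing, a sparse vector $x$ is sought among the solutions of $A\hat x=y$, often by minimizing $\|\hat x\|_p^p=\sum_i|\hat x_i|^p$ with $0<p\le1$. As far as global minimizers are concerned, lowering $p$ is harmless: if one exponent recovers all $K$-sparse vectors, then so does every smaller exponent [1].

When some measurements contain gross errors, the model becomes $y=Ax+\Omega f$, where $x$ and $f$ have at most $K_1$ and $K_2$ nonzero entries. The matrix $\Omega$ may be the identity [2], have orthonormal columns [3], or be arbitrary [4]. Filipović [5] proposed the program

$$\min_{\hat x,\hat f}\ \|\hat x\|_p^p+\lambda\|\hat f\|_p^p\quad\text{subject to}\quad A\hat x+\Omega\hat f=y. \tag{1}$$

He analyzed it through the generalized restricted isometry property (RIP) of $\Phi=[A\ \Omega]$, whose constants $\delta_{s_1,s_2}$ count the two sparsities separately. For $\lambda_0=(K_1/K_2)^{1-p/2}$, his sufficient condition is

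$$\delta_{aK_1,aK_2}+b^2\delta_{(a+1)K_1,(a+1)K_2}<b^2-1,\qquad b=2^{-1/p}a^{1/p-1/2}. \tag{2}$$

It requires $a>2$, a restriction that he attributed to the method of proof.

We ask whether lowering $p$ is still harmless in (1), and which $p$ is best if it is not. To answer this, we find the sharp RIP threshold. It shows that $a=1$ is enough for a guarantee at every $p$. Nevertheless, $a=2$ is a real boundary:

- For $a\ge2$, the threshold increases to $1$ as $p$ decreases to $0$.
- For $1\le a<2$, it is largest at $p=2(2-a)/(2+a)$, where it equals $(2+a)/(6-a)$.

In particular, $\delta_{2K_1,2K_2}<3/5$ guarantees recovery with $p=2/3$ and $\lambda=\lambda_0$. Conversely, for all $K_1,K_2$ there is a matrix with $\delta_{2K_1,2K_2}=3/5$ on which (1) fails for every $p$ and every $\lambda$.

These optimality statements are over arbitrary $\Omega$, and the whole threshold curve is sharp as the sparsities grow. Section 3 states what remains true for $\Omega=I$. All results concern global minimizers and noiseless data.

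### 1.1. Previous work

The generalized RIP was introduced by Li [2], who proved recovery for $p=1$ when $\delta_{2K_1,2K_2}$ is below a small constant. Adcock, Bao, Jakeman and Narayan [6] obtained $\sqrt{8/33}\approx0.492$ for $\lambda=\lambda_0$.

With $r$ blocks, the same notion is the RIP in levels of Bastounis and Hansen [7]. Traonmilin and Gribonval [8] proved that a constant below $1/\sqrt{r+2}$, at twice the sparsities, suffices for weighted $\ell_1$ minimization. Their value $1/2$ for two blocks is the best one known to us. We raise it to the sharp value $1/\sqrt3$, and to $3/5$ by changing $p$.

For a single block, sharp constants were found by Cai and Zhang [9] for $p=1$, and by Zhang and Li [10] for $p<1$ at order $2K$. Counterexamples with a one-dimensional kernel go back to Davies and Gribonval [11]. They were used in [12] to compare weighted $\ell_1$ norms on two blocks, and we claim no novelty for necessity in that case.

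From [9] we take the idea of writing a kernel vector as an average of sparse vectors. We generate the average by the pivotal sampling method of Deville and Tillé [13].

### 1.2. Organization of the paper

Section 2 defines the threshold, proves that it is sufficient, and describes its dependence on $p$. Section 3 constructs the matrices showing that it is sharp. Section 4 concludes.

## 2. RESTRICTED ISOMETRY THRESHOLD

Split the columns of a real matrix $\Phi$ into $r\ge2$ blocks, and split vectors as $z=(z_1,\dots,z_r)$ accordingly.

**Definition 1** ([2, 7]). Let $s=(s_1,\dots,s_r)$. A vector $z$ is *$s$-sparse* if each $z_j$ has at most $s_j$ nonzero entries. The constant $\delta_s$ is the least $\delta\ge0$ such that
$$\big|\,\|\Phi z\|_2^2-\|z\|_2^2\,\big|\le\delta\|z\|_2^2\quad\text{for all $s$-sparse } z.$$

Fix vectors $K,L$ of positive integers, where block $j$ has at least $K_j$ columns, and put $a_j=L_j/K_j$. For weights $\lambda_j>0$, consider

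$$\min_{\hat z}\ \sum_j\lambda_j\|\hat z_j\|_p^p\quad\text{subject to}\quad\Phi\hat z=\Phi z. \tag{3}$$

Program (1) is the case $r=2$, $\lambda=\lambda_2/\lambda_1$. We say that (3) *succeeds* if every $K$-sparse $z$ is its unique minimizer, and *fails* otherwise.

The *head* of a vector $h$ consists of the $K_j$ entries of largest modulus in each block $j$. The remaining entries form its *tail*. Let $P$ and $T$ be the values of the objective on the head and on the tail. The usual null space criterion says that

$$\text{(3) fails}\iff T\le P\ \text{ for some nonzero } h\in\ker\Phi. \tag{4}$$

Indeed, if a feasible $\hat z\ne z$ costs no more than $z$, the triangle inequality for $|\cdot|^p$ gives $T\le P$ for $h=\hat z-z$. Conversely, the head of $h$ and the negative of its tail have the same image under $\Phi$.

To define the threshold, set
$$w_j=\lambda_j^{2/(2-p)},\qquad k_j=w_jK_j,\qquad l_j=w_jL_j,\qquad k=\sum_jk_j.$$
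For $\kappa>0$, the function $t^p-\kappa t^2$ on $t\ge0$ is largest at $\alpha=(p/(2\kappa))^{1/(2-p)}$. Let
$$g(\kappa)=\max_{t\ge0}\,(t^p-\kappa t^2)=(1-p/2)\,\alpha^p,$$
$$g_1(\kappa)=\max_{t\ge1}\,(t^p-\kappa t^2)=\begin{cases}g(\kappa),&\kappa\le p/2,\\ 1-\kappa,&\kappa\ge p/2.\end{cases}$$
Both functions are continuous and strictly decreasing, and both tend to $+\infty$ as $\kappa\to0$. From now on, $\kappa$ is the least positive number satisfying

$$k_j\,g_1(\kappa)+(k-k_j)\,g(\kappa)\le(1+\kappa)\,l_j,\qquad j=1,\dots,r. \tag{5}$$

At least one of these constraints is an equality. The threshold is
$$\Delta=\frac1{1+2\kappa}.$$

**Theorem 1.** *Let $0<p\le1$.*

*(a) If $\delta_{K+L+\mathbf 1}<\Delta$, where $\mathbf 1=(1,\dots,1)$, then (3) succeeds.*

*(b) If $k\le2(1+\kappa)\min_jl_j$, then $\delta_{K+L}<\Delta$ is already sufficient.*

The proof rests on the following inequality. Below, $i$ indexes coordinates and $j$ indexes blocks.

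**Lemma 1.** *Let $\Phi h=0$ and $\delta=\delta_s$, where all $s_j\ge2$. Partition the support of $h$ into groups, each contained in one block. On this support, choose $\pi_i\in(0,1]$ and $\theta_i\ge1/2$, with $\theta_i$ constant on each group. Suppose that, for every $j$,*
$$\sum_{\text{groups }\Gamma\text{ in block }j}\Big\lceil\sum_{i\in\Gamma}\pi_i\Big\rceil\le s_j.$$
*Then*
$$(1+\delta)\sum_i(2\theta_i-1)h_i^2\le2\delta\sum_i\frac{\theta_i^2h_i^2}{\pi_i}.$$

*Proof.* We round $q=\pi$ to a random $0/1$ vector. While a group contains two fractional entries, move this pair parallel to $(1,-1)$ to one of the two endpoints of the resulting segment in $[0,1]^2$. Choose the endpoint so that the mean displacement is zero. If a group has just one fractional entry, round it to $0$ or $1$ without bias.

Every step makes another entry integral, so the process stops. Group $\Gamma$ then contains at most $\lceil\sum_{i\in\Gamma}\pi_i\rceil$ ones.

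Put $H_i=h_iq_i/\pi_i$ on the support of $h$, and $H_i=0$ elsewhere. Then $H$ is a martingale starting at $h$. Its final value is $s$-sparse and satisfies $\mathbb EH_i^2=h_i^2/\pi_i$.

Let $B=(1+\delta)I-\Phi^T\Phi$, so that
$$0\le\langle v,Bv\rangle\le2\delta\|v\|_2^2\quad\text{for $s$-sparse }v.$$
Let $\Theta=\operatorname{diag}(\theta_i)$, extended arbitrarily off the support, and let $D=2\Theta-I$. An increment $d$ of $H$ has at most two nonzero entries, which lie in one group and share a value $\theta$. Hence $\langle Dd,Bd\rangle=(2\theta-1)\langle d,Bd\rangle\ge0$. The cross terms have mean zero, so the final value satisfies
$$\mathbb E\langle DH,BH\rangle\ge\langle Dh,Bh\rangle=(1+\delta)\sum_i(2\theta_i-1)h_i^2.$$
On the other hand, since this value is $s$-sparse,
$$\langle DH,BH\rangle=\langle\Theta H,B\Theta H\rangle-\langle(\Theta-I)H,B(\Theta-I)H\rangle\le2\delta\|\Theta H\|_2^2.$$
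Taking expectations proves the lemma. ∎

*Proof of Theorem 1.* Suppose that (3) fails, and take $h$ as in (4). Put $\rho=1+\kappa$. For $i$ in block $j$, let $\xi_i=|h_i|/\sqrt{w_j}$, so that $h_i^2=w_j\xi_i^2$ and $\lambda_j|h_i|^p=w_j\xi_i^p$. With sums restricted to block $j$, write
$$P_j=w_j\sum_{\rm head}\xi_i^p,\qquad T_j=w_j\sum_{\rm tail}\xi_i^p,\qquad U_j=w_j\sum_{\rm head}\xi_i^2.$$

The assumption $\delta<\Delta$ means that $2\delta/(1+\delta)<1/\rho$. Therefore every choice allowed in Lemma 1 gives

$$\sum_jQ_j>0,\qquad Q_j=w_j\sum_ie_i,\qquad e_i=\Big(\frac{\theta_i^2}{\rho\pi_i}-2\theta_i+1\Big)\xi_i^2, \tag{6}$$

where the sum defining $Q_j$ runs over the support of $h$ in block $j$. We construct a choice that violates (6).

*Step 1: one coordinate.* Given a level $b>0$, we treat a coordinate in one of two ways.

- We *keep* it by setting $\pi_i=1$ and $\theta_i=\rho$. Then $e_i=-\kappa\xi_i^2$.
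- We *sample* it with parameter $\theta$ by setting $\theta_i=\theta$ and $\pi_i=\theta\xi_i/(\rho b)$, provided that $\pi_i\le1$.

With $t=\xi_i/b$, the quantity $c_i=e_i+\rho b^2\pi_i$ equals
$$c_i=b^2(\rho-\kappa t^2)\ \text{ if kept},\qquad c_i=b^2\big(2\theta t-(2\theta-1)t^2\big)\ \text{ if sampled}.$$
We claim that

$$c_i\le b^2t^p=b^{2-p}\xi_i^p \tag{7}$$

in each of the following cases:

1. the coordinate is kept and $t\ge1$;
2. it is sampled with $\theta=1-p/2$;
3. it is sampled with $1/2\le\theta\le1-p/2$, and $t\le1$;
4. it is sampled and $t=1$.

In cases 1 and 4 we have $c_i\le b^2\le b^2t^p$. Case 2 follows from the tangent inequality $t^{p-1}\ge2-p-(1-p)t$. Case 3 follows from case 2, because $c_i$ is nondecreasing in $\theta$ when $t\le1$.

*Step 2: the choice for (a).* Suppose that $h$ has more than $K_j+L_j$ nonzero entries in block $j$. Start with a very large $b$ and sample all of them with $\theta=1/2$. Now lower $b$. Whenever it reaches a value $\xi_i$, pause and raise $\theta_i$ from $1/2$ to $\rho$, handling ties one at a time. This raises $\pi_i$ to $1$, and the coordinate is kept from then on.

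Along this path, $\sum_i\pi_i$ varies continuously from nearly $0$ to the number of nonzero entries. Stop when it equals $K_j+L_j$, and call the level $b_j$.

The coordinates with $\theta_i=1/2$ form one group, and every other coordinate is a group by itself. At most two groups have a nonintegral sum, so the ceilings add up to at most $K_j+L_j+1$. Every coordinate satisfies (7), and
$$Q_j=w_j\sum_{\rm tail}c_i+w_j\sum_{\rm head}(c_i-\rho b_j^2)-\rho l_jb_j^2.$$
A kept head coordinate has $\xi_i\ge b_j$ and $c_i-\rho b_j^2=-\kappa\xi_i^2$. A sampled one has $\xi_i\le b_j$, so $c_i-\rho b_j^2\le-\kappa b_j^2$. Thus

$$Q_j\le b_j^{2-p}T_j-\kappa w_j\sum_{\rm head}\max(\xi_i,b_j)^2-\rho l_jb_j^2, \tag{8}$$

and in particular

$$Q_j\le b_j^{2-p}T_j-\kappa U_j-\rho l_jb_j^2. \tag{9}$$

In a block with at most $K_j+L_j$ nonzero entries, keep them all as separate groups and set $b_j=0$. Then (8) and (9) hold there too.

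*Step 3: the contradiction.* If all $b_j$ vanish, (9) contradicts (6). Otherwise, rescale $h$ so that $\max_jb_j=b_J=1$. Apply (8) to block $J$ and (9) to the other blocks. Since $\sum_jT_j\le\sum_jP_j$,
$$\begin{aligned}\sum_jQ_j&\le\sum_{j\ne J}(P_j-\kappa U_j)+w_J\sum_{\text{head of }J}\big(\xi_i^p-\kappa\max(\xi_i,1)^2\big)-\rho l_J\\&\le(k-k_J)\,g(\kappa)+k_J\,g_1(\kappa)-\rho l_J\le0,\end{aligned}$$
by (5). This contradicts (6) and proves (a).

*Step 4: the choice for (b).* Blocks with at most $K_j+L_j$ nonzero entries are treated as before. In any other block, keep the whole head, and let $\tau>0$ be the least $\xi_i$ in it. Given $(\theta,b)$, sample a nonzero tail coordinate with parameter $\theta$ if $\theta\xi_i\le\rho b$, and keep it otherwise. Move $(\theta,b)$ through three stages:

- (i) $\theta=1-p/2$, while $b$ increases from $0$ to $\tau$;
- (ii) $b=\tau$, while $\theta$ decreases to $1/2$;
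- (iii) $\theta=1/2$, while $b$ increases to infinity.

The sum of the $\pi_i$ over the tail varies continuously from more than $L_j$ to $0$. Stop when it equals $L_j$, and call the level $b_j$.

The kept coordinates are separate groups. The sampled coordinates form one group, whose sum is an integer. Hence Lemma 1 applies with $s=K+L$. Every tail coordinate satisfies (7), by cases 1 and 2 in stage (i) and by case 3 afterwards. This gives (9).

As in Step 3, we may assume that $\max_jb_j=b_J=1$. If block $J$ stopped in stage (i) or (ii), then $b_J\le\tau$. In that case (8) coincides with (9) for this block, and Step 3 gives the contradiction.

If it stopped in stage (iii), all its tail values are at most $1$. Hence
$$P\ge T_J\ge w_J\sum_{\text{tail of }J}\xi_i=2\rho l_J\ge k.$$
Write $P=kt^p$ with $t\ge1$. Jensen's inequality gives $\sum_jU_j\ge kt^2$. Summing (9), we obtain
$$\sum_jQ_j\le k(t^p-\kappa t^2)-\rho l_J\le k\,g_1(\kappa)-\rho l_J\le0,$$
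by (5) and $g_1\le g$. This again contradicts (6). ∎

We now optimize the threshold. Call the weights *balanced* if $\lambda_j$ is proportional to $L_j^{p/2-1}$, and let $\Delta_0(p)$ be the corresponding value of $\Delta$. For two blocks this is the choice suggested in [5], and it gives $\lambda=\lambda_0$ when $a_1=a_2$. Put
$$\sigma=\sum_j\frac1{a_j},\qquad p_*=\frac{2(\sigma-1)}{\sigma+1}.$$

**Theorem 2.** *The following hold for $p\in(0,1]$.*

*(a) $\Delta_0$ is strictly increasing for $p\le p_*$ and strictly decreasing for $p\ge p_*$.*

*(b) If $\sigma\le1$, then $\Delta_0(p)>1/(1+p)$. If $\sigma>1$, then for all weights*
$$\Delta\le\frac{\sigma+1}{3\sigma-1},$$
*with equality exactly when $p=p_*$ and the weights are balanced.*

*(c) Balanced weights maximize $\Delta$ if $p\ge p_*$, or if all $a_j$ are equal.*

*(d) If $\sigma\le3$, balanced weights satisfy the hypothesis of Theorem 1(b).*

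*Proof.* A common factor in the weights does not change (5). For balanced weights we may therefore take $l_j=1$, $k_j=1/a_j$ and $k=\sigma$. Substituting $p/2$ for $\kappa$ turns (5) into $\sigma(1-p/2)\le1+p/2$, that is, $p\ge p_*$. So the balanced $\kappa$ is less than, equal to, or greater than $p/2$ according as $p>p_*$, $p=p_*$, or $p<p_*$.

(a) At fixed $\kappa$ we have $\partial g/\partial p=\alpha^p\log\alpha$, which has the sign of $p-2\kappa$. If $p\ge p_*$, then raising $p$ with $\kappa$ fixed strictly increases $g=g_1$. If $p\le p_*$, then lowering $p$ strictly increases $g$ and leaves $g_1=1-\kappa$ unchanged. In either case an equality in (5) becomes violated, since $k-k_j>0$. Hence $\kappa$ must increase.

(b) If $\sigma\le1$, then $p>p_*$, so $2\kappa<p$ for balanced weights.

For arbitrary weights, $k=\sum_jl_j/a_j\ge\sigma\min_jl_j$. Use the constraint with the least $l_j$, together with $g\ge g_1\ge1-\kappa$. This gives

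$$\sigma(1-\kappa)\le\sigma g_1(\kappa)\le1+\kappa. \tag{10}$$

Thus $2\kappa\ge p_*$, which is the stated bound. Equality forces all $l_j$ to be equal and $g(\kappa)=1-\kappa$, so that $p=2\kappa=p_*$. The converse was shown at the start of the proof.

(c) For $p\ge p_*$, the balanced $\kappa$ solves $\sigma g_1(\kappa)=1+\kappa$. It is therefore minimal by (10). If all $a_j$ equal $a$, divide the constraint with the least $k_j$ by $k_j$. This yields $g_1(\kappa)+(r-1)g(\kappa)\le(1+\kappa)a$, which is the constraint for balanced weights.

(d) By (10), $2(1+\kappa)\ge4\sigma/(\sigma+1)\ge\sigma$. ∎

For $L=K$, solving (5) gives
$$\Delta_0(p)=\frac1{1+p^{p/2}\big((r-1)(1-p/2)\big)^{1-p/2}}\qquad\text{when }p\le\frac{2(r-1)}{r+1}.$$
For $p=1$ and $\sigma\le3$, it gives $\Delta_0(1)=1/\sqrt{1+\sigma}$. In particular, (1) with $\lambda=\lambda_0$ succeeds, for all $K_1$ and $K_2$, whenever $\delta_{2K_1,2K_2}<\Delta_0(p)$. Some values are as follows.

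| $p$ | $\to0$ | $1/4$ | $1/2$ | $2/3$ | $1$ |
|---|---|---|---|---|---|
| $\Delta_0(p)$ | $1/2$ | $0.572\ldots$ | $0.596\ldots$ | $3/5$ | $1/\sqrt3=0.577\ldots$ |

For a comparison with (2), take $a=4$ and $p=1/2$. Condition (2) requires at least $\delta_{5K_1,5K_2}<3/4$, whereas $\Delta_0(1/2)=0.975\ldots$

With $r\ge3$ blocks and $L=K$, the convex program has the largest threshold, namely $1/\big(1+\sqrt{(r-1)/2}\,\big)$. For $r\ge4$, this guarantee uses the order $2K+\mathbf 1$ of Theorem 1(a).

## 3. EXTREMAL EXAMPLES

**Theorem 3.** *Fix $p\in(0,1]$, positive numbers $k_j$ and $a_j$, and $\varepsilon>0$. Let all $K_j$ be sufficiently large, with $L_j=a_jK_j$ integral, and let $\lambda_j=(k_j/K_j)^{1-p/2}$. Then (3) fails for some $\Phi$ with*
$$\delta_{K+L}\le\delta_{K+L+\mathbf 1}<\Delta+\varepsilon.$$
*For $r=2$ there are two separate refinements.*

*(a) If the constraint $j=1$ in (5) is an equality, $\Phi$ can be a scalar multiple of a matrix $[A\ I]$.*

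*(b) If both constraints are equalities, $\Phi$ can be chosen so that (1) fails for every $\lambda>0$.*

Both constraints are equalities when $a_1=a_2$ and $\lambda=\lambda_0$. A scalar factor does not affect the program, so (a) shows sharpness for the scale-free constant $\min_{c>0}\delta_{K+L}(c[A\ I])$.

The extra index in Theorem 1(a) is immaterial in this limit. That theorem can be applied with $L-\mathbf 1$ in place of $L$, and the resulting threshold tends to $\Delta$.

For two blocks and $a<2$, the maximal threshold is exact even at small sparsities.

**Theorem 4.** *Let $r=2$ and $L=aK$ with $1\le a<2$. There is a matrix $\Phi$ with*
$$\delta_{K+L}\le\frac{2+a}{6-a}$$
*on which (1) fails for all $p\in(0,1]$ and all $\lambda>0$. For every $\varepsilon>0$, the same failure occurs for some matrix $[A\ I]$ with $\delta_{K+L}\le\sqrt{(1+a)/3}+\varepsilon$.*

The *direct sum* of two matrices will mean the block diagonal matrix they form, with corresponding column blocks merged. Its RIP constant is the larger of the two constants. By (4), the program fails on it whenever it fails on either summand. We need two further constructions.

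**Lemma 2.** *Let $\|h\|_2=1$ and $\eta<1$, and suppose that $\langle z,h\rangle^2\le\eta\|z\|_2^2$ for all $s$-sparse $z$. Then some $\Phi$ has $\Phi h=0$ and $\delta_s\le\eta/(2-\eta)$. If $r=2$ and the second block has at most $s_2$ coordinates, one can take $\Phi=c[A\ \Omega]$ with $c>0$ and $\Omega^T\Omega=I$.*

*Proof.* The matrix $G=I-hh^T$ is positive semidefinite, annihilates $h$, and satisfies

$$(1-\eta)\|z\|_2^2\le\langle z,Gz\rangle\le\|z\|_2^2\quad\text{for $s$-sparse }z. \tag{11}$$

Take $\Phi=\big(2G/(2-\eta)\big)^{1/2}$.

For the second statement, write $h=(u,v)$ and $\varphi=\|v\|_2^2$. Testing the hypothesis on $(0,v)$ gives $\varphi\le\eta$. Let $\Pi$ be the orthogonal projector onto $\{(0,v'):v'\perp v\}$, and use instead
$$G=I-hh^T-\varphi\Pi.$$
This matrix is positive semidefinite and annihilates $h$. Its second diagonal block is $(1-\varphi)I$. If $z$ is $s$-sparse, then so is $z-\Pi z$, and $\Pi h=0$ gives
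$$\langle z,h\rangle^2+\varphi\|\Pi z\|_2^2\le\eta\|z-\Pi z\|_2^2+\varphi\|\Pi z\|_2^2\le\eta\|z\|_2^2.$$
So (11) still holds. ∎

**Lemma 3.** *Let $\Phi=c[A\ \Omega]$ with $\Omega^T\Omega=I$, and let $\varepsilon>0$. There is a matrix $\Phi'=c[A'\ I]$ with $\delta_s(\Phi')\le\delta_s(\Phi)+\varepsilon$ whose kernel contains that of $\Phi$, padded with zeros.*

*Proof.* After an orthogonal change of rows, $\Omega=\binom I0$ and $A=\binom{A_1}{A_2}$. Suppose that $A_2$ has $d$ rows. Let $W$ consist of $d$ columns of an orthogonal $N\times N$ matrix with entries $\pm N^{-1/2}$, and put $A'=\binom{A_1}{WA_2}$. Then
$$\|\Phi'(x,f,f')\|_2^2=\|\Phi(x,f)\|_2^2+c^2\|f'\|_2^2+2c^2\langle A_2x,W^Tf'\rangle.$$
We have $|c^2-1|\le\delta_s(\Phi)$, because $c$ is the norm of a column of $\Phi$. For $s_2$-sparse $f'$ we also have $\|W^Tf'\|_2\le\sqrt{ds_2/N}\,\|f'\|_2$. It suffices to take $N$ to be a large power of two. ∎

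One can also give $A'$ more columns than rows. Take a direct sum with $c[A''\ I]$, where $A''$ is a sufficiently large normalized Gaussian matrix with twice as many columns as rows; see [2, 3].

*Proof of Theorem 3.* Let constraint $j$ in (5) be an equality. Let $\alpha$ and $\beta=\max(1,\alpha)$ be the maximizers defining $g(\kappa)$ and $g_1(\kappa)$, and put
$$P=k_j\beta^p+(k-k_j)\alpha^p,\qquad U=k_j\beta^2+(k-k_j)\alpha^2.$$
The equality says that $P-\kappa U=(1+\kappa)l_j$, or
$$U+P=(1+\kappa)(U+l_j).$$

Define $h$ as follows. Every block $j'\ne j$ consists of $K_{j'}$ entries equal to $\alpha\sqrt{w_{j'}}$. Block $j$ consists of $K_j$ entries equal to $\beta\sqrt{w_j}$ and $M=\lfloor P/w_j\rfloor$ entries equal to $\sqrt{w_j}$.

The head costs $P$ and the tail costs $Mw_j\le P$. So (3) fails whenever $\Phi h=0$. The fraction of $\|h\|_2^2$ carried by any $(K+L+\mathbf 1)$-sparse support is at most
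$$\eta=\frac{U+l_j+w_j}{U+Mw_j}.$$
As $K_j\to\infty$, we have $w_j=k_j/K_j\to0$. Hence $\eta\to1/(1+\kappa)$ and $\eta/(2-\eta)\to\Delta$. Lemma 2, applied to $h/\|h\|_2$, proves the first assertion.

For (a), take $j=1$. The second block then has only $K_2$ coordinates, so the second part of Lemma 2 and Lemma 3 apply.

For (b), the vector with its tail in block 1 still satisfies $T\le P$ when $\lambda$ is increased. The vector with its tail in block 2 still does so when $\lambda$ is decreased. Take the direct sum of the two matrices. ∎

*Proof of Theorem 4.* Let $h$ have $3K_1$ entries $K_1^{-1/2}$ in the first block and $K_2$ entries $K_2^{-1/2}$ in the second. For every $p$, it satisfies $T\le P$ whenever $\lambda\ge\lambda_0$. Lemma 2 applies to $h/2$ with $\eta=(2+a)/4$, and gives the constant $(2+a)/(6-a)$. Exchanging the roles of the blocks covers $\lambda\le\lambda_0$. Neither matrix depends on $p$, so their direct sum proves the first assertion.

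For the second assertion, use the modified matrix $G$ of Lemma 2 for the same $h/2$. Here $\varphi=1/4$, so the second block of $(4G/3)^{1/2}$ is orthonormal. By (11), the RIP constant of this matrix is at most $(1+a)/3$. This covers $\lambda\ge\lambda_0$.

Next, let $u\in\mathbb R^{K_1}$ and $v\in\mathbb R^{3K_2}$ be constant unit vectors. Take the square root of the positive semidefinite matrix
$$\begin{bmatrix}I&-uv^T\\-vu^T&I\end{bmatrix}.$$
Its second block is orthonormal. Its RIP constant is at most $\sqrt{(1+a)/3}$, which is the norm of any $(1+a)K_2$ entries of $v$. Its kernel contains $(u,v)$, which satisfies $T\le P$ whenever $\lambda\le3^{p/2}\lambda_0$. Apply Lemma 3 to the direct sum of these two matrices. ∎

The examples explain why a small $p$ can hurt. Within one block, the head is at least as large as the tail, entry by entry. A head in another block is not bound in this way. For small $p$ it can have almost no energy and still pay for a long tail.

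As a consequence, the monotonicity theorem of [1] does not extend to (1), even if $\lambda$ is retuned. For $p\le1/4$ and $L=K$ we have $\Delta_0(p)<1/\sqrt3$. For large sparsities, Theorems 1(b) and 3(b) then give a matrix $[A\ \Omega]$ on which $\ell_1$ minimization succeeds with $\lambda=\sqrt{K_1/K_2}$, while $\ell_p$ minimization fails for every $\lambda$.

## 4. CONCLUSIONS

Over arbitrary real matrices and in the limit of large sparsities, the inequalities (5) determine the RIP threshold of weighted $\ell_p$ minimization. With balanced weights, the best exponent depends only on $\sigma=\sum_jK_j/L_j$. Smaller exponents are always better when $\sigma\le1$. The exponent $2(\sigma-1)/(\sigma+1)$ is best when $1<\sigma<3$, and the convex program is best when $\sigma\ge3$.

For $\Omega=I$ and $a_1=a_2=a$, the threshold is sharp at $\lambda_0$ up to rescaling the matrix. Moreover, no choice of $p$ and $\lambda$ brings it arbitrarily close to $1$ when $1\le a<2$. We have not determined the exact threshold in this subclass for $\lambda<\lambda_0$, where the orthogonality of $\Omega$ may allow an improvement.
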